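# From Pool to Stream: a Tight Bound on the Cost in Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many labels a stream-based active learner needs in order to match a pool-based one, when the stream may be polynomially longer than the pool. Suppose that a realizable binary classification problem with a known marginal can be learned to error $\epsilon$ from a pool of $m$ examples, using $\mathrm{polylog}(m)$ labels. We show that the worst-case number of labels in a stream is $\min\{1/\epsilon,\epsilon m\}$, up to a factor $m^\gamma$ for arbitrarily small $\gamma>0$. Thus about $\sqrt m$ labels always suffice, whatever the VC dimension, and this exponent is optimal. If the task is to decide a property of the labeling, we show that $m^{1-\gamma}$ labels can be necessary, so that labeling an entire pool is nearly optimal.

## 1 Introduction

An *active learner* receives unlabeled examples and chooses which of them to have labeled. In the *pool-based* setting (Lewis and Gale, 1994) it inspects all the examples before choosing. In the *stream-based* setting (Cohn et al., 1994) each example can be labeled only on arrival. A stream-based learner can try to compensate by reading more examples, or by paying for more labels. Examples are cheap but not unlimited, so we allow a polynomial increase in their number and ask what must then be paid in labels.

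Sabato and Hess (2016) compared the two settings when the label budget is essentially fixed. They showed that a pool algorithm which selects $q$ out of $m$ elements can be emulated with $q$ selections on a stream whose length is exponential in $q$, and that exact emulation can require such a length. For binary classification they gave a problem on which a stream learner with the same $q$ labels needs $\tilde\Omega(qm)$ examples, a bound which reaches $\tilde\Omega(m^{3/2})$. They left open the effect of a larger label budget, and of relaxing exact emulation. The journal version (Sabato and Hess, 2018) adds an intermediate setting, and an upper bound on the gap for active learning.

Other comparisons concern particular algorithms or different resources. Gonen et al. (2013) separate a pool algorithm for halfspaces from the stream algorithm CAL. The minimax bounds of Hanneke and Yang (2015) hold in both settings, with unlimited unlabeled data. Dasgupta (2005) bounds both labels and examples through the splitting index, with a factor of the VC dimension. Camilleri et al. (2021) study the tradeoff between labels and stream length in best-arm identification, and Sharma (2026) compares pools with membership queries.

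We determine the worst-case exponent of the label cost. First, we show that any pool learner with error $\epsilon$ can be converted into a stream learner with the same error, $O(qm)$ examples and $O((1+\epsilon m)q^3\log m)$ labels. The bound does not involve the size or the dimension of the hypothesis class. A classical passive learner gives the alternative of $O(q/\epsilon)$ labels, with error $4\epsilon$.

Our main result is that the better of these two learners cannot be improved by any fixed power of $m$. This holds when $q$ is polylogarithmic and the stream has any prescribed polynomial length. For such $q$, up to arbitrarily small powers of $m$, the picture is as follows.

| Pool size | Worst-case labels in a polynomial stream |
|---|---|
| $m=\tilde O(1/\epsilon)$ | polylogarithmic |
| $m=\epsilon^{-b}$, $1<b<2$ | $\epsilon m$ |
| $m=\epsilon^{-b}$, $b\ge2$ | $1/\epsilon$, as in passive learning |

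The lower bound follows from a result on general pool algorithms with binary responses. There is a yes-or-no question about the labeling which a pool answers with $\mathrm{polylog}(m)$ labels, and which a polynomial stream cannot answer with $m^{1-\gamma}$ labels.

Several ingredients come from earlier work. Our algorithm follows Sabato and Hess (2016) in redrawing the unselected part of the pool, and uses an information-gain argument in the spirit of Freund et al. (1997). The lower bound starts from the fact that a large pool of binary vectors contains short linear dependencies. This fact underlies the logarithmic separation of Alon et al. (2016) between passive testing of linearity and active testing in the sense of Balcan et al. (2012). Our task is to amplify this small advantage to a nearly linear one. For this we use sums of table entries indexed by an expander, as in the hash functions of Siegel (2004), and a simulation argument in the style of the locking schemes of Kilian et al. (1997).

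Section 2 gives definitions, and Section 3 recalls two simple stream learners. Section 4 proves the upper bound. Section 5 gives the lower bound for general pool algorithms, and Section 6 applies it to classification. Section 7 lists open questions. The proof of the main lemma is in Appendix A.

## 2 Definitions

Write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. Entropy and divergence are measured in nats. Labels are identified with elements of $\mathbb F_2$.

A *problem* consists of a finite domain $\mathcal X$, a marginal $\mu$ on $\mathcal X$, and a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. Examples are drawn i.i.d. from $\mu$ and labeled by an unknown target $h\in\mathcal H$. The distance between two classifiers is the $\mu$-mass on which they differ, and the *error* of a classifier is its distance from the target.

An *$(m,q)$-pool algorithm* receives $m$ unlabeled examples. It adaptively selects at most $q$ of them, where $1\le q\le m$, and receives their labels. An *$(N,k)$-stream algorithm* observes at most $N$ examples, one at a time. It selects at most $k$ of them, each immediately upon observing it.

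Algorithms know $\mathcal H$ and $\mu$, may be randomized, and have unlimited memory and computation. An algorithm is an *$(\epsilon,\delta)$-learner* if for every target, with probability at least $1-\delta$, it outputs a classifier with error at most $\epsilon$. The output need not belong to $\mathcal H$.

We impose the budgets on every run. Our lower bounds extend to expected budgets, since stopping an algorithm at ten times its expected budgets changes its output with probability at most $1/5$.

## 3 Simple stream learners

A stream algorithm can select the first $m$ examples and run the pool algorithm on them. This is $\mathcal A_{\mathrm{nowait}}$ of Sabato and Hess (2016). A second option is passive learning over a cover. The following lemma combines arguments of Kulkarni et al. (1993) and Benedek and Itai (1991).

**Lemma 3.1.** *Suppose that a problem has an $(m,q)$-pool $(\epsilon,\delta)$-learner with $\delta\le1/2$. Then there is $\mathcal C\subseteq\mathcal H$ with $|\mathcal C|\le2^{q+1}$, such that every $h\in\mathcal H$ is within distance $2\epsilon$ of some $G_h\in\mathcal C$. Moreover, for every $\eta\in(0,1)$ there is a $(4\epsilon,\eta)$-learner which selects just the first $\ell=\lceil 8\epsilon^{-1}\ln(2^{q+1}/\eta)\rceil$ examples.*

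*Proof.* Let $\mathcal C\subseteq\mathcal H$ be maximal with pairwise distances larger than $2\epsilon$. Maximality gives $G_h$. For a fixed pool and fixed random bits, the learner has at most $2^q$ possible outputs, each within $\epsilon$ of at most one member of $\mathcal C$. Taking expectations gives $(1-\delta)|\mathcal C|\le2^q$.

The passive learner outputs a member of $\mathcal C$ with the fewest mistakes on its sample. By the Chernoff bounds, $G_h$ makes at least $3\epsilon\ell$ mistakes with probability at most $e^{-\epsilon\ell/6}$. A member with error above $4\epsilon$ makes at most $3\epsilon\ell$ mistakes with probability at most $e^{-\epsilon\ell/8}$. A union bound completes the proof. ∎

When $\epsilon$ is close to $1/m$, both learners use about $m$ labels or more. The next section shows that very few labels are needed in this case.

## 4 A stream learner with a dimension-free bound on labels

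**Theorem 4.1.** *Suppose that a problem has an $(m,q)$-pool $(\epsilon,\delta)$-learner, with $m\ge3$ and $\delta\le1/2$. For every $\eta\in(0,1/2)$, it has an $(N,k)$-stream $(\epsilon,\delta+\eta)$-learner with*
$$
N\le \frac{21\,qm}{\eta},\qquad k\le\frac{4000\,(1+\epsilon m)\,q^3\ln m}{\eta^2}.
$$

The algorithm is designed for a prior $\Pi$ on $\mathcal H$, and for a deterministic pool algorithm $\mathcal A_p$ that selects exactly $q$ distinct indices. Before each selection of $\mathcal A_p$, it shrinks the region in which labels are uncertain. It then redraws the pool from the stream, selecting every pool element in that region and guessing the other labels.

For a list $\Lambda$ of labeled examples, let $\Pi_\Lambda$ be $\Pi$ conditioned on consistency with $\Lambda$. Let $g_\Lambda(x)$ be a most likely label of $x$ under $\Pi_\Lambda$. Define
$$
\theta=\frac{\eta}{6q^2\ln m},\qquad \beta=\frac{32(\epsilon+1/m)}{\theta},\qquad 
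U_\Lambda=\{x:\mathbb P_{h\sim\Pi_\Lambda}[h(x)\ne g_\Lambda(x)]>\theta\}.
$$
If $q\beta>1/2$, then $m<2q\beta m$ and $\mathcal A_{\mathrm{nowait}}$ satisfies the theorem. We therefore assume $q\beta\le1/2$.

We use the following rule to *generate a point with law $P$, relative to a set $W$* with $\mu(W)\le1/2$. Put $\bar\mu=\mu(\cdot\mid\mathcal X\setminus W)$ and $\rho=\min\{P,2\bar\mu\}$, so that $\rho\le4\mu$.

- With probability $\rho(\mathcal X)$, scan the stream, accepting each $x$ with probability $\rho(x)/(4\mu(x))$, until a point is accepted. This point is *real*, and it can be selected.
- Otherwise, use internal randomness to draw a point with law proportional to $P-\rho$. This point is *virtual*.

The resulting point has law $P$, and the expected number of observed elements is at most $4$.

> **Algorithm 1: $\mathcal A_{\mathrm{redraw}}$**
>
> Start with an empty list $\Lambda$, $W_0=F_0=\emptyset$ and $\Omega_0=\Omega_0^\circ=\mathcal X^m$. For $i=1,\dots,q$:
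>
> 1. While $\mu(U_\Lambda)>\beta$, wait for an element of $U_\Lambda$, select it, and add it with its label to $\Lambda$. Then set $U_i=U_\Lambda$, $g_i=g_\Lambda$ and $W_i=W_{i-1}\cup U_i$.
> 2. Draw $X=(x_1,\dots,x_m)$ from $\mu^m(\cdot\mid\Omega_{i-1})$. Coordinates in $F_{i-1}$ retain their values and marks. Generate the others one at a time from their conditional laws, relative to $W_{i-1}$, and mark them as follows.
>    - If $x_j\notin U_i$, its mark is $g_i(x_j)$.
>    - If $x_j\in U_i$ is real, select it. Its mark is its label.
>    - If $x_j\in U_i$ is virtual, its mark is $g_{i-1}(x_j)$.
> 3. Let $j_i$ be the index that $\mathcal A_p$ selects on $X$ after the answers $y_1,\dots,y_{i-1}$. Set $F_i=\{j:x_j\in W_i\}\cup\{j_1,\dots,j_i\}$. Let $\Omega_i^\circ$ be the set of pools that agree with $X$ on $F_i$ and have all other coordinates outside $W_i$. Let $\Omega_i\subseteq\Omega_i^\circ$ consist of the pools on which $\mathcal A_p$, given these answers, selects $j_1,\dots,j_i$.
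> 4. Let $y_i$ be the mark of coordinate $j_i$. Add $(x_{j_i},y_i)$ to $\Lambda$.
>
> Return the output of $\mathcal A_p$ on $X$ with the answers $y_1,\dots,y_q$.

No point is virtual in round 1, so $g_0$ is never needed. If $\Lambda$ becomes inconsistent with $\Pi$, the algorithm stops with an arbitrary output.

*Proof of Theorem 4.1.* Fix a prior $\Pi$, and fix the random bits of $\mathcal A_p$ so that its failure probability for $h\sim\Pi$ is at most $\delta$. We analyze the *ideal run*, in which step 4 uses $y_i=h(x_{j_i})$ regardless of the mark. The actual run coincides with it until a wrong mark is used.

In the ideal run the marks affect nothing, and we exclude them when conditioning on the past. The target then influences the run only through the labels in $\Lambda$. Hence, given the past, $h$ has law $\Pi_\Lambda$.

**The output has the right law.** We may regard steps 1 and 2 as reading two independent streams. Fix $h$ and the stream of step 1. To each pool $X$ associate the history obtained by running $i$ rounds without redrawing $X$. This history consists of $\Lambda$, the sets $U_1,\dots,U_i$, the indices $j_1,\dots,j_i$, the set $F_i$, and the restriction of $X$ to $F_i$.

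By induction on the rounds, the pools with the same history as $X$ are exactly those in $\Omega_i$. The possible sets $\Omega_i$ therefore partition $\mathcal X^m$. Step 2 of the next round redraws $X$ within its part, according to the conditional measure. This preserves both the history and the law $\mu^m$ of $X$. The ideal run thus fails with probability at most $\delta$.

**Few points are virtual.** Keep $h$ and the stream of step 1 fixed. Given $j_1,\dots,j_i$, any pool in $\Omega_i^\circ$ determines the history, by running the rounds with these indices prescribed. So different histories with the same indices have disjoint sets $\Omega_i^\circ$. Summing over histories,
$$
\mathbb E\left[\frac{\mu^m(\Omega_i^\circ)}{\mu^m(\Omega_i)}\right]\le\sum\mu^m(\Omega_i^\circ)\le m^q. \tag{1}
$$
For all $z\ge0$ we have $\max\{z-2,0\}\le z\ln z-z+1$, since the right side is nonnegative and lies above its tangent at $z=e$. Hence a point generated with law $P$ is virtual with probability at most $\mathrm{KL}(P\|\bar\mu)$.

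Under $\mu^m(\cdot\mid\Omega_i^\circ)$, the coordinates outside $F_i$ are i.i.d. with law $\mu(\cdot\mid\mathcal X\setminus W_i)$. By the chain rule, the conditional expected number of virtual points in round $i+1$ is at most
$$
\mathrm{KL}\big(\mu^m(\cdot\mid\Omega_i)\,\|\,\mu^m(\cdot\mid\Omega_i^\circ)\big)=\ln\frac{\mu^m(\Omega_i^\circ)}{\mu^m(\Omega_i)}.
$$
By (1) and Jensen's inequality, the expectation of this quantity is at most $q\ln m$.

**Wrong marks are rarely used.** Condition on the past just before step 4 of round $i$. At this moment, each $x\notin U_i$ has $\mathbb P[h(x)\neq g_i(x)]\le\theta$. In particular, if $x_{j_i}\notin W_i$, its mark is wrong with probability at most $\theta$.

The sets $\Omega_i,F_i,W_i$ are already determined at this moment. The points generated in round $i+1$, and whether they are virtual, depend only on these sets and on fresh randomness. They are therefore conditionally independent of $h$. They also lie outside $U_i$. So the expected number of virtual points in round $i+1$ on which $g_i$ errs is at most $\theta q\ln m$.

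Every other mark used in step 4 is a true label. Therefore a wrong mark is used with probability at most $\theta(q+q^2\ln m)\le\eta/3$.

**Step 1 selects few elements.** Let $G=G_h$ be as in Lemma 3.1, and consider its entropy under $\Pi_\Lambda$. This is initially at most $(q+1)\ln2$. No addition to $\Lambda$ increases it in conditional expectation.

Consider a selection in step 1, and put $e(x)=\mathbb P_{\Pi_\Lambda}[h(x)\ne G(x)]$. Since $\mathbb E_\mu[e(x)]\le2\epsilon$, the set where $e(x)>\theta/8$ has mass at most $16\epsilon/\theta\le\beta/2$. So with probability at least $1/2$, the selected point $x$ has $e(x)\le\theta/8$.

For such a point, let $y=1-g_\Lambda(x)$ and $z=\mathbb P[h(x)=y]\in(\theta,1/2]$. Then
$$
\mathbb P[h(x)=G(x)=y]\ge\tfrac78z,\qquad \mathbb P[h(x)=y]\,\mathbb P[G(x)=y]\le\tfrac9{16}z.
$$
The inequality $\mathrm{KL}(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$ shows that the mutual information between $h(x)$ and $G$ is at least $z(\sqrt{7/8}-3/4)^2\ge\theta/32$. Each selection in step 1 thus lowers the entropy by at least $\theta/64$ in conditional expectation. The expected number of these selections, over all rounds, is at most $64(q+1)\ln 2/\theta\le90q/\theta$.

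**The budgets.** Each selection in step 1 takes at most $1/\beta$ observations in expectation. Each point generated in step 2 is selected with probability $\rho(U_i)\le4\beta$. The expected numbers of observed and selected elements in the ideal run are therefore at most, respectively,
$$
\frac{90q}{\theta\beta}+4qm\le7qm
\qquad\text{and}\qquad
\frac{90q}{\theta}+4qm\beta\le\frac{218(1+\epsilon m)q}{\theta}.
$$
Stop the algorithm before it exceeds $3/\eta$ times either bound. By Markov's inequality, we obtain an algorithm with the stated budgets whose failure probability for $h\sim\Pi$ is at most $\delta+\eta$.

Finally, there are finitely many targets, and finitely many deterministic stream algorithms with these budgets. Since $\Pi$ was arbitrary, the minimax theorem gives a mixture of these algorithms that fails with probability at most $\delta+\eta$ on every target. ∎

For $\epsilon\ge1/m$ and constant $\eta$, Lemma 3.1 and Theorem 4.1 together give error $4\epsilon$ with $O(qm)$ examples and
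$$
O\big(\min\{q/\epsilon,\ \epsilon m\,q^3\log m\}\big)\le O\big(q^2\sqrt{m\log m}\big) \tag{2}
$$
labels.

## 5 A lower bound for general pool algorithms

Theorem 4.1 relies on the fact that the target is close to a member of a small set. We now show that without such a property, $\mathcal A_{\mathrm{nowait}}$ is nearly optimal. We do so by hiding a key in a binary labeling.

**Definition 5.1.** A *lock* with $p$-bit keys consists of a finite domain $\mathcal Z$, a marginal $\nu$ on $\mathcal Z$, and, for each key $\sigma\in\{0,1\}^p$, a distribution $P_\sigma$ on labelings $f:\mathcal Z\to\mathbb F_2$.

The lock is *$(m,q,\delta)$-openable* if some $(m,q)$-pool algorithm outputs $\sigma$ with probability at least $1-\delta$, for every $\sigma$ and every $f$ in the support of $P_\sigma$.

The *advantage* of an algorithm with output in $\{0,1\}$ is the largest difference, over keys $\sigma,\sigma'$, between its probabilities of returning $1$ under $f\sim P_\sigma$ and under $f\sim P_{\sigma'}$.

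**Theorem 5.2.** *Let $\gamma,\delta\in(0,1)$ and $C\ge1$. There is $c=O(C/\gamma^2)$ such that the following holds for all sufficiently large $m$ and all $1\le p\le\log^2m$. There is an $(m,\log^cm,\delta)$-openable lock with $p$-bit keys, against which every $(m^C,m^{1-\gamma})$-stream algorithm has advantage at most $\delta$.*

For $p=1$, the stream algorithm is asked to reproduce only a single bit of what the pool algorithm learns.

### 5.1 Strengthening a lock

The lock is built in layers. Each layer multiplies the cost for a pool by a polylogarithmic factor, and the cost for a stream by a small power of $m$.

A stream algorithm can select an element now, and decide later whether to spend further labels on decoding it. The induction therefore needs a stronger adversary. A *buffered algorithm* decides on the arrival of each element whether to *keep* it, and may *request* the label of a kept element at any time.

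A lock is *$(N,k,Q,\eta)$-secure* if every buffered algorithm that observes at most $N$ elements, keeps at most $k$, and makes fewer than $Q$ requests has advantage at most $\eta$.

**Example 5.3.** Let $t\ge7$ be odd, $n=2^\kappa$ and $N=n^{t^2}$. Let $K\ge1$ and $k$ be powers of $n$ with $nK\le k\le N$. Set
$$
Q=nK,\quad r=8t,\quad M=64n^tQ,\quad L=2t\kappa,\quad s=nk/K,\quad d=\log(Ns^t).
$$
Given a lock $(\mathcal Z,\nu,(P_\sigma))$, we define a new lock with the same keys.

A *cell* is a member of $[r]\times[M]$. The cells of a vector $b\in[M]^r$ are $(1,b_1),\dots,(r,b_r)$. An *address* is a member of $A=\mathbb F_2^{4\kappa}$. Each cell $c$ has a *chain* of *blocks*: one block $(c,0)$ at level $0$, and a block $(c,\ell,S)$ at level $\ell$ for each $\ell\in[L]$ and $S\in A^t$.

To draw a labeling for the key $\sigma$, draw $f\sim P_\sigma$. Then draw, independently and uniformly:

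- a bit $R(c)$ and an address $V(c)$ for each cell $c$;
- a bit $u_{c,\ell}(v)$ for each cell $c$, each $\ell\in[L]$ and each $v\in A$;
- a vector $w_B\in\mathbb F_2^d$ for each block $B$.

Set $u_{c,L+1}\equiv0$, and define
$$
\pi(b)=\sum_{i=1}^rV(i,b_i),\qquad \mathrm{val}(c,0)=R(c),\qquad \mathrm{val}(c,\ell,S)=\sum_{j=1}^tu_{c,\ell}(S_j).
$$
The new domain has three kinds of elements.

1. A *wrapped element* $(z,b)\in\mathcal Z\times[M]^r$ has the label $f(z)+\sum_{i=1}^r R(i,b_i)$.
2. A *table element* $(c,j)$, for a cell $c$ and $j\in[4\kappa]$, is labeled by bit $j$ of $V(c)$.
3. A *block element* $(B,a,b)$ has a *tag* $a\in\mathbb F_2^d$, a vector $b\in[M]^r$ and the address $\pi(b)$. If $B$ is at level $\ell$ in the chain of $c$, its label is
$$
\mathrm{val}(B)+\langle w_B,a\rangle+u_{c,\ell+1}(\pi(b)). \tag{3}
$$

A *part* is either a single table element or the set of all elements of one block. With probability $1/2$, the new marginal draws a wrapped element with $z\sim\nu$ and an independent uniform $b$. Otherwise it draws a uniform part, and then a uniform element of that part.

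To decode a wrapped element, one has to find $R(c)$ for its cells. In any block, a pool contains $t$ elements whose tags sum to zero. Their labels reduce the value of this block to the value of *one* block at the next level, so the pool follows a single path down the chain.

A buffered algorithm that keeps at most $s$ elements of a block finds only zero sums with at least $t+1$ terms. It cannot cheaply arrange for their addresses to coincide, because addresses are revealed only by labels. The number of blocks it needs therefore grows by a factor of $1+1/t$ at each level. The following lemma, proved in Appendix A, makes this precise.

**Lemma 5.4.** *In Example 5.3, let $n$ be sufficiently large as a function of $t$, and let $m\ge kn^{9t}$. If the given lock is $(m,q,\delta)$-openable and $(N,k,K,\eta)$-secure, then the new lock is $(4m,\kappa^3q,\delta+1/n)$-openable and $(N,k,nK,\eta+6/n)$-secure.*

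The requirement on $m$ does not depend on $K$. The number of blocks is proportional to $K$, while the number of pool elements needed in each block is proportional to $k/K$. This lets us repeat the construction until the number of requests is nearly the pool size.

*Proof of Theorem 5.2.* Choose an odd $t\ge7$ such that $J=\lceil11t/\gamma\rceil$ satisfies $t^2\ge C(J+11t)$. One can take $t=O(C/\gamma)$. Let $n=2^\kappa$ be the largest power of two with $n^{J+10t}\le m$, and put $k=n^J$ and $N=n^{t^2}$. For large $m$ we have $m\le n^{J+11t}$. Hence $m^C\le N$ and $m^{1-\gamma}<k\le N$.

Start with the lock whose domain is $[p]$, whose marginal is uniform, and whose labeling is the key itself. Since $p\le\log^2m$, this lock is $(kn^{9t},p,1/n)$-openable for large $m$. It is also $(N,k,1,0)$-secure, since no requests are allowed.

Apply Lemma 5.4 with $K=1,n,\dots,n^{J-1}$. The resulting lock is
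$$
\big(4^Jkn^{9t},\ p\kappa^{3J},\ (J+1)/n\big)\text{-openable}\quad\text{and}\quad(N,k,k,6J/n)\text{-secure}.
$$
For large $m$ we have $4^Jkn^{9t}\le m$, and both $(J+1)/n$ and $6J/n$ are at most $\delta$. Also, $p\kappa^{3J}\le\log^{3J+2}m$. An $(m^C,m^{1-\gamma})$-stream algorithm is a buffered algorithm that observes at most $N$ elements, and keeps and requests fewer than $k$. The theorem follows with $c=3J+2$. ∎

## 6 A matching lower bound for binary classification

To obtain a learning problem, we place a lock on a region of mass $\epsilon$, and let its key name the only positive point outside that region.

**Example 6.1.** Given a lock with $p$-bit keys and $\epsilon\in(0,1)$, let $\mathcal X$ be the disjoint union of $\{0,1\}^p$ and $\mathcal Z$, and let
$$
\mu=(1-\epsilon)\,\mathrm{Unif}(\{0,1\}^p)+\epsilon\nu.
$$
For each key $\sigma$ and each $f$ in the support of $P_\sigma$, the class $\mathcal H$ contains the hypothesis that equals the indicator of $\sigma$ on $\{0,1\}^p$ and equals $f$ on $\mathcal Z$.

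**Theorem 6.2.** *Let $\alpha,\delta\in(0,1)$, $C\ge1$ and $0<\gamma<\min\{\alpha,1-\alpha\}$. There is a constant $c$ such that for all sufficiently large $m$, with $\epsilon=m^{-\alpha}$, some problem has the following properties.*

1. *It has an $(m,\log^cm)$-pool $(\epsilon,\delta)$-learner.*
2. *For every stream algorithm that observes at most $m^C$ examples and selects at most*
$$
k=m^{-\gamma}\min\{1/\epsilon,\ \epsilon m\}
$$
*of them, there is a target on which its error exceeds $m^{\gamma/3}\epsilon$ with probability at least $1-\delta$.*

*Proof.* Let $m_0=\lfloor\epsilon m/2\rfloor$, $p=\lfloor(\alpha-\gamma/2)\log m\rfloor$ and $C'=2C/(1-\alpha)$. For large $m$,
$$
1\le p\le\log^2m_0,\qquad m^C\le m_0^{C'},\qquad k\le m^{1-\alpha-\gamma}\le m_0^{1-\gamma}.
$$
Take the lock of Theorem 5.2 with the parameters $\gamma,\delta/2,C',m_0,p$, and use it in Example 6.1.

A pool of size $m$ contains at least $m_0$ elements of $\mathcal Z$, except with probability $e^{-\epsilon m/8}\le\delta/2$. The pool learner opens the lock using the first $m_0$ of them, and outputs the indicator of the key. If the key is correct, the error is at most $\mu(\mathcal Z)=\epsilon$. This proves the first property.

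Each point of $\{0,1\}^p$ has mass at least $m^{\gamma/2}\epsilon/2>m^{\gamma/3}\epsilon$. So a stream algorithm $\mathcal A_s$ can have error at most $m^{\gamma/3}\epsilon$ only if it *names* $\sigma$, meaning that its output equals the indicator of $\sigma$ on $\{0,1\}^p$.

For a fixed $\sigma$, consider the following algorithm against the lock. It runs $\mathcal A_s$, generating the examples in $\{0,1\}^p$ by itself and labeling them according to $\sigma$. It returns $1$ if $\mathcal A_s$ names $\sigma$. Its advantage is at most $\delta/2$. Hence drawing $f$ from $P_{\mathbf 0}$ in place of $P_\sigma$ changes the probability of naming $\sigma$ by at most $\delta/2$.

Now let $f\sim P_{\mathbf 0}$, and let $\sigma$ be uniform and independent of $f$. Fix $f$, the stream and the random bits of $\mathcal A_s$. Consider the run in which every selected point of $\{0,1\}^p$ is labeled $0$. It selects at most $k$ such points and names at most one key. If $\sigma$ is none of these, then this is the actual run, and it does not name $\sigma$. So $\sigma$ is named with probability at most
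$$
(k+1)2^{-p}\le4m^{-\gamma/2}\le\delta/2.
$$
It follows that for uniform $\sigma$ and $f\sim P_\sigma$, the key is named with probability at most $\delta$. The same bound then holds for some target in $\mathcal H$. ∎

Since $\gamma$ can be arbitrarily small, Theorem 6.2 matches the exponent of $m$ in the left side of (2) for every $\alpha\in(0,1)$. The largest gap occurs at $\epsilon=m^{-1/2}$, where polylogarithmically many labels in a pool correspond to more than $m^{1/2-\gamma}$ labels in a stream. The upper bound uses only $O(qm)$ examples. Increasing this to any fixed power of $m$ therefore leaves the worst-case exponent unchanged.

## 7 Conclusions

For pool algorithms with polylogarithmically many labels, we determined the exponent of the label cost of moving to a polynomial stream. For deciding a property of a binary labeling, nearly $m$ labels can be required. For realizable classification, the cost is $\min\{1/\epsilon,\epsilon m\}$ up to arbitrarily small powers of $m$.

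Several questions remain. The bounds leave open the optimal dependence on $q$. The power of the logarithm in our pool algorithms grows with $C$ and $1/\gamma$, and we do not know whether this is necessary. Our stream learner uses the marginal and is not computationally efficient. Finally, the hard classes are built for the purpose, and it would be interesting to determine the gap for natural classes such as halfspaces.

## Appendix A. Additional Proofs

Throughout, elements are identified with their positions in the pool or the stream. We use the following standard fact.

**Lemma A.1.** *Among $n_1\ge t$ independent uniform vectors in $\mathbb F_2^d$, some $t$ sum to zero, except with probability at most $2^d/\binom{n_1}{t}$.*

*Proof.* The sums over distinct nonempty index sets are uniform and pairwise independent. The number of zero sums of size $t$ thus has mean $\binom{n_1}{t}2^{-d}$, and variance at most its mean. Apply Chebyshev's inequality. ∎

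*Proof of Lemma 5.4, opening the lock.* Put $n_1=tsn^{3t}$. For large $n$, the number of parts is
$$
Z=rM(1+Ln^{4t}+4\kappa)\le Kn^{5t+2}\le n^{t^2+5t+1}.
$$
Hence $Zn_1\le tkn^{8t+3}\le m$, and a pool of size $4m$ has in expectation at least $2n_1$ elements in each part. By the Chernoff bound, it has at least $m$ wrapped elements and at least $n_1$ elements in every part, except with probability $e^{-m/4}+Ze^{-n_1/4}$.

We have $\binom{n_1}{t}\ge(n_1/t)^t=2^dn^{2t^2}$. By Lemma A.1, every block then contains $t$ pool elements whose tags sum to zero, except with an additional probability of $Zn^{-2t^2}\le n^{-13}$. For large $n$, these failure probabilities sum to at most $1/n$. Assume that none of the failures occurs.

To find $R(c)$, start at the block $B_0=(c,0)$. At a block $B_\ell$ of level $\ell$, select $t$ elements whose tags sum to zero. If $\ell<L$, read their addresses $S_1,\dots,S_t$ from the table elements, and set $B_{\ell+1}=(c,\ell+1,S)$.

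Since $t$ is odd, (3) shows that the $t$ labels at level $\ell$ sum to $\mathrm{val}(B_\ell)+\mathrm{val}(B_{\ell+1})$ if $\ell<L$, and to $\mathrm{val}(B_L)$ if $\ell=L$. The sum over all levels is $\mathrm{val}(B_0)=R(c)$.

Now run the opening algorithm of the given lock on the $z$-components of the first $m$ wrapped elements. To answer one of its selections, select the wrapped element, and find $R(c)$ for each of its $r$ cells. For large $n$, this takes at most
$$
1+r(L+1)t(1+4\kappa r)\le\kappa^3
$$
labels. ∎

*Proof of Lemma 5.4, security.* Let $\mathcal B$ be a buffered algorithm against the new lock that observes at most $N$ elements, keeps at most $k$, and makes fewer than $Q$ requests. We may assume that it requests no position twice. Draw all $N$ stream elements in advance.

Let $\xi=(R,u,w)$, which is a uniform vector over $\mathbb F_2$. Once $V$ is fixed, a wrapped or block element at position $i$ has the label $\phi_i+\lambda_i(\xi)$. Here $\lambda_i$ is a linear form determined by the element and $V$. The constant $\phi_i$ is $f(z)$ for a wrapped element $(z,b)$, and is $0$ for a block element.

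A *dependency* is a nonempty set $T$ of requested wrapped or block elements with $\sum_{i\in T}\lambda_i=0$. Let $D$ be the set of wrapped elements that belong to some dependency at the end of the run. The proof has five claims:

1. It suffices to show that $\mathbb P[|D|\ge K]\le6/n$ for every fixed $f$.
2. Small sets of stream elements have many distinct cells.
3. Chains with few kept elements have no short zero sums.
4. Few chains are heavily examined or contain a collision of addresses.
5. These properties imply that $|D|<K$.

**Claim 1.** We simulate $\mathcal B$ by a buffered algorithm $\mathcal B'$ against the given lock. It draws $V$, and produces a stream for $\mathcal B$, taking the $z$-components from its own stream and generating everything else itself. It keeps an element whenever $\mathcal B$ keeps its wrapped version. It answers requests for table elements from $V$.

Consider any other request $i$. If $\lambda_i$ is outside the span of the forms of the earlier requests, $\mathcal B'$ answers with a uniform bit. Otherwise, it picks a dependency $T$ consisting of $i$ and earlier requests, and requests the $f$-labels of the wrapped members of $T$ that it does not yet know. It then gives the answer which makes the answers on $T$ sum to $\sum_{j\in T}\phi_j$.

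In a real run, given $f$, $V$, the stream and the answers so far, $\xi$ is uniform on the affine subspace defined by those answers. A form outside the span of the earlier ones is uniform on this subspace. The simulation is therefore exact for every $f$, jointly with $V$ and the stream.

The simulator requests only members of $D$. Make it stop and return $0$ just before a $K$-th request. It then has advantage at most $\eta$. If $\mathbb P[|D|\ge K]\le6/n$, stopping lowers its probability of returning $1$ by an amount in $[0,6/n]$ under every key. So $\mathcal B$ has advantage at most $\eta+6/n$.

From now on we fix $f$ and consider a real run.

**Claim 2.** *With probability at least $1-1/n$, every set of $\tau\le4Q$ wrapped or block elements of the stream has at least $3r\tau/4$ distinct cells.*

Condition on the kinds of the stream elements. Fix $\tau$ wrapped or block positions, and reveal their $r\tau$ cells one at a time. Each repeats an earlier one with conditional probability at most $4Q/M$. So at least $r\tau/4=2t\tau$ repetitions occur with probability at most
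$$
2^{r\tau}(4Q/M)^{2t\tau}=(64Q/M)^{2t\tau}=N^{-2\tau}.
$$
There are at most $N^\tau$ sets of size $\tau$, and $\sum_{\tau\ge1}N^{-\tau}\le1/n$. Call a stream with this property *expanding*.

**Claim 3.** *With probability at least $1-1/n$, the following holds in every chain with at most $s$ kept elements: no nonempty set of at most $t$ kept elements of one block has tags summing to zero.*

Consider an arriving block element whose block has fewer than $s$ kept elements so far. There are at most $s^{t-1}$ sums of at most $t-1$ of their tags, including the empty sum. The new tag is uniform given the past and the block. The probability that it equals one of these sums, at any of the $N$ arrivals, is at most $Ns^{t-1}2^{-d}=1/s\le1/n$. If the claimed property fails, then this happens at the arrival of the last member of the zero sum.

**Claim 4.** A request for a table element *touches* its cell. A request for a block element touches its $r$ cells, one after another. A block element of the stream is *exposed* once at least $r/2$ of its cells have been touched. In particular, every requested block element is exposed.

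Call a cell *bad* if, at the end of the run, its chain has any of the following:

- more than $s$ kept elements;
- more than $n^2$ exposed elements;
- two requested elements with the same address.

*We claim that for every expanding stream, with probability at least $1-4/n$, fewer than $K$ cells are bad.*

At most $k/s=K/n$ chains have more than $s$ kept elements.

Fewer than $rQ$ cells are ever touched. A set of $4Q$ exposed elements would thus have fewer than $rQ+4Q\cdot r/2=3rQ$ distinct cells, contradicting expansion. So fewer than $4Q$ elements are exposed, and at most $4Q/n^2=4K/n$ chains have more than $n^2$ exposed elements.

To count collisions, fix the stream, $\xi$ and the random bits of $\mathcal B$. Reveal $V(c)$ when $c$ is first touched. The run up to any moment is determined by the values already revealed, so each newly revealed value is uniform given the past.

Consider two block elements of the same chain. By expansion, each has at least $r/2$ cells that the other lacks. Their addresses agree exactly when $V$ sums to zero over the symmetric difference of their cell sets. Say that the pair is *decided* when the last untouched cell of this difference is touched. Both elements are then exposed. *Count* the pair if, at this moment, its chain has at most $n^2$ exposed elements.

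Whether a touch decides and counts a pair is determined before the value of the cell is revealed. A counted pair therefore has equal addresses with conditional probability $1/|A|=n^{-4}$. If the chain of $c$ ends with $e_c$ exposed elements, the total number of counted pairs is at most
$$
\sum_c\binom{\min\{e_c,n^2\}}2\le\frac{n^2}{2}\cdot4Q=2n^3K.
$$
The expected number of counted pairs with equal addresses is thus at most $2K/n$. By Markov's inequality, there are fewer than $K/2$ of them with probability at least $1-4/n$.

In a chain with $e_c\le n^2$, every pair of requested elements is decided and counted. So with this probability, the number of bad cells is smaller than $K/n+4K/n+K/2$, which is at most $K$ for $n\ge10$.

**Claim 5.** Assume that the events of Claims 2, 3 and 4 hold. This has probability at least $1-6/n$.

Since $|D|<Q$, the members of $D$ have at least $3r|D|/4$ distinct cells, among $r|D|$ occurrences. Hence at least $r|D|/2\ge|D|$ cells belong to exactly one member of $D$. We show that each of these cells is bad, which gives $|D|<K$.

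Let $c$ be such a cell, and suppose that it is not bad. Let $T$ be a dependency containing the member of $D$ that has the cell $c$. Let $T_\ell$ be the set of members of $T$ at level $\ell$ in the chain of $c$.

All wrapped members of $T$ lie in $D$, so the variable $R(c)$ occurs in exactly one of their forms. Otherwise it occurs only in forms from the block $(c,0)$. Since it must cancel, $T_0\ne\emptyset$.

For every block $B$, the coefficient of $w_B$ in $\sum_{i\in T}\lambda_i$ vanishes. So the tags of the members of $T$ in $B$ sum to zero. By Claim 3, every block in the chain of $c$ that meets $T$ contains at least $t+1$ members of $T$.

Let $\ell<L$. The members of $T_\ell$ have distinct addresses, so their forms contain $|T_\ell|$ different variables $u_{c,\ell+1}(v)$, each exactly once. Such a variable can be cancelled only by a member of a block $(c,\ell+1,S)$ whose tuple $S$ contains $v$. A tuple contains at most $t$ addresses. Hence $T_{\ell+1}$ meets at least $|T_\ell|/t$ blocks, and
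$$
|T_{\ell+1}|\ge(1+1/t)\,|T_\ell|.
$$
Since $(1+1/t)^t\ge2$ and $L=2t\kappa$, we obtain $|T_L|\ge(t+1)2^{2\kappa}>n^2$. All members of $T_L$ are requested, and hence exposed. So $c$ is bad, a contradiction.

Therefore $|D|<K$ with probability at least $1-6/n$, and the lemma follows from Claim 1. ∎
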